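# Collision Avoidance with Private Actuator Limits: The Host Should Drop the Constraints Between Its Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Predictor-Corrector for Collision Avoidance (PCCA) algorithm, each host enforces the barrier constraints of all pairs of agents, including pairs it does not belong to. We ask whether those constraints help when agents have private actuator limits or do not interact at all. We show that they can cause collisions at every sampling rate, although a fully informed centralized controller remains strictly feasible. Deleting them gives a communication-free controller with a general guarantee. Assume an admissible initial state, bounded speeds and accelerations, exact measurements, common barrier parameters, and that non-interacting agents keep apart from one another. If the centralized problem is feasible with margin $\eta$ along the trajectory, then for small sampling time $\Delta$ every host's barrier violation is $\mathcal O(\Delta/\eta)$. With no margin it is $\mathcal O(\sqrt\Delta)$. Both orders are sharp for this controller. Clocks need not be synchronized, and for fixed $\eta>0$ the bound is independent of the number of agents. These results hold on finite horizons, and for all time if a leak is added to the estimator.

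## I. Introduction

We consider agents that must avoid each other without communicating. An agent running the avoidance algorithm (a "host") can observe how the others (its "targets") move. It cannot observe what they are able to do. A target may have weak brakes, be unable to move sideways, or ignore the host altogether. A central controller with this information would shift the effort to the agents that can supply it. We want to know whether the agents can do the same on their own.

With Control Barrier Functions (CBFs), each pair of agents contributes a linear constraint on accelerations. The decentralized controllers of [3], [4] divide this constraint in a preset way, and an agent's share can be infeasible while the joint problem is feasible. Recent work optimizes or adapts the division [5], [6], and distributed implementations such as [7] exchange auxiliary variables. The communication-free predictive filter of [8] is exactly safe and recursively feasible, provided that all agents use the same sampling instants and obey a common set of rules.

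The PCCA controller of Santillo and Jankovic [1] needs no preset division. The host computes corrections for everyone under *all* the pair constraints and applies its own. It then feeds back the discrepancy between predicted and observed motion. For two agents without input limits, [1] bounds the violation by the order of the sampling time, even when one agent does not interact. The follow-up [2] proves that the unconstrained program is always feasible on the admissible set. It also reports good five-agent simulations, with the complete constraint set as a distinguishing feature. Collisions of PCCA with bounded inputs were observed in simulation in [9].

In this paper we ask whether a host should enforce the constraints *between its targets*. For safety under private limits, it should not. Such a constraint lets the host count on evasive actions that its targets never take. We call the controller without these constraints *local PCCA* and prove the following, under the assumptions of Section III.

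1. Local PCCA keeps the barrier violation small as long as the fully informed centralized problem is feasible along the trajectory. This holds for any number of hosts and non-interacting agents, with unsynchronized clocks. Private input sets may be time varying and nonconvex, and baseline controls may be discontinuous.
2. The violation is of order $\min\{\Delta/\eta,\sqrt\Delta\}$, and this order is attained. For fixed $\eta>0$, the violation bound and the number of constraints a host needs are independent of the number of agents.
3. No feasibility assumption is needed when the hosts have velocity-command limits, use a leak, sample fast enough, and face at most one, slower, non-interacting agent.
4. PCCA as published can drive an unconstrained host into a parked target when two targets do not interact. With the parameters of [1], local PCCA is the only fixed selection of pair constraints that has property 1.

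The proof uses classical tools from queueing theory: Lindley's recursion [10], the MaxWeight drift argument of Tassiulas and Ephremides [11], and virtual queues for constraints [12]. The new observation is that, in local PCCA, two hosts that never exchange data hold approximate copies of the same queue.

Section II reviews the barrier constraints and PCCA. Section III contains the safety results. Section IV gives the counterexamples, which are solved analytically.

**Notation:** $[x]_+=\max\{x,0\}$, $B(\rho)$ is the closed disc of radius $\rho$ about the origin, and $\operatorname{conv}$ is the convex hull. We use $1/0=\infty$.

## II. Barrier Constraints and the PCCA Controller

There are $N$ discs of radius $r_0$ in the plane, with centers obeying $\ddot X_i=u_i$. For a pair of agents, let

$$\xi_{ij}=X_i-X_j,\quad v_{ij}=\dot\xi_{ij},\quad d_{ij}=\|\xi_{ij}\|,\quad n_{ij}=\xi_{ij}/d_{ij}.$$

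The barrier function is $h_{ij}=d_{ij}^2-r^2$, with $r\ge 2r_0$. Fix $\kappa_1,\kappa_2>0$ and put $l_1=\kappa_1+\kappa_2$, $l_0=\kappa_1\kappa_2$. Then

$$\ddot h_{ij}+l_1\dot h_{ij}+l_0h_{ij}=2d_{ij}\,g_{ij}(u),\tag{1}$$

where

$$g_{ij}(u)=\alpha_{ij}+n_{ij}^T(u_i-u_j),\qquad \alpha_{ij}=\frac{\|v_{ij}\|^2}{d_{ij}}+l_1n_{ij}^Tv_{ij}+\frac{l_0}{2}\Big(d_{ij}-\frac{r^2}{d_{ij}}\Big).\tag{2}$$

Note that $g_{ij}=g_{ji}$. The inequality $g_{ij}\ge0$ is the constraint of [1] divided by $2d_{ij}$. If it always holds, the set $\{h_{ij}\ge0,\ \dot h_{ij}+\kappa_1h_{ij}\ge0\}$ is forward invariant.

Host $i$ has its own sampling period $\Delta_i\le\Delta\le1$ and its own sampling instants $t_k=t_0+k\Delta_i$, with $t_0\in[0,\Delta_i)$. At $t_k$ it has a baseline control $u_{0i}(k)$ and a nonempty input set $U_i(k)$, both private. Let $\mathcal E_i$ be the set of pairs whose constraints it keeps.

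**PCCA program** (host $i$, time $t_k$): Solve

$$\begin{aligned}&\min_{u_{i1},\dots,u_{iN}}\ \|u_{ii}-u_{0i}\|^2+\sum_{j\ne i}\|u_{ij}\|^2\quad\text{subject to}\quad u_{ii}\in U_i(k),\\ &g_{jj'}(u_{i1}+\hat w_{i1},\dots,u_{iN}+\hat w_{iN})\ge0\quad\forall\{j,j'\}\in\mathcal E_i,\end{aligned}\tag{3}$$

and apply $u_i(k)=u_{ii}^*$ until $t_{k+1}$, where $u^*$ is any global minimizer. Here $\hat w_{ii}=0$. For $j\ne i$ and $k\ge1$,

$$\hat w_{ij}(k)=\bar u_j(k)-e^{-\gamma\Delta_i}u^*_{ij}(k-1),\qquad \bar u_j(k)=\frac{\dot X_j(t_k)-\dot X_j(t_{k-1})}{\Delta_i}.\tag{4}$$

We call $u^*_{ij}+\hat w_{ij}$ the predicted acceleration of agent $j$. The leak rate $\gamma\in[0,\kappa_2]$ is common to all hosts, and is a standard device from robust adaptive control [13]. The controller of [1] is the case of a common clock, $\gamma=0$, $U_i=\mathbb R^2$, and $\mathcal E_i$ equal to all pairs.

## III. Hosts with Private Constraints

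Local PCCA is (3), (4) with $\mathcal E_i$ consisting of the pairs that contain $i$. The target variables can then be eliminated. Given $u_{ii}=y$, the best choice is $u_{ij}=-\lambda_{ij}(k,y)\,n_{ij}$, where

$$\lambda_{ij}(k,y)=\big[n_{ij}^T(\hat w_{ij}(k)-y)-\alpha_{ij}\big]_+ .\tag{5}$$

**Local PCCA program** (host $i$, time $t_k$): Choose $u_i(k)$ to minimize

$$J(y)=\|y-u_{0i}\|^2+\sum_{j\ne i}\lambda_{ij}(k,y)^2\quad\text{over } y\in U_i(k).\tag{6}$$

This is a problem in two variables, and it has a solution whenever $U_i(k)$ is compact. We write $\lambda_{ij}(k)=\lambda_{ij}(k,u_i(k))$, and $U_i(t)=U_i(k)$ for $t\in[t_k,t_{k+1})$.

An arbitrary subset of the agents are hosts, and they do not know which subset. The other agents are non-interacting and apply arbitrary measurable accelerations. Let $\mathcal P$ be the set of pairs that contain a host. We assume the following on $[0,T]$.

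**A1** (*Bounds*). All speeds are at most $V$. All accelerations, baselines and initial estimates $\hat w_{ij}(0)$ have norm at most $A$. Each $U_i(k)$ is a compact subset of $B(A)$. Non-interacting agents stay at least $r/2$ from one another.

**A2** (*Admissible start*). At $t=0$, $h_{ij}\ge0$ and $\dot h_{ij}+\kappa_1h_{ij}\ge0$ for all pairs in $\mathcal P$.

**A3** (*Centralized feasibility with margin $\eta\in[0,1]$*). For almost every $t\in[\Delta,T]$ there is a joint action $y$ such that

- $y_i\in\operatorname{conv}U_i(t)$ for each host;
- $y_j=u_j(t)$ for each non-interacting agent;
- $g_{ij}(y)\ge\eta$ for all pairs in $\mathcal P$.

Assumption A3 concerns the states that the closed loop actually visits. It says that a controller knowing all private data could satisfy the constraints there. No agent knows $y$ or $\eta$, and $y$ may jump in time.

**Theorem 1.** Define

$$\tau=1+\min\{T,1/\gamma\},\qquad \delta=\tau\,\min\Big\{\frac{N\Delta}{\eta},\ \frac{\Delta}{\eta^3},\ \sqrt{N\Delta}\Big\}.$$

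There are positive constants $c,C,R$, depending only on $A,V,r,\kappa_1,\kappa_2$, with the following property. If the hosts run local PCCA, A1–A3 hold, and $\delta\le c$, then:

1. $h_{ij}(t)\ge-C\delta$ for all $\{i,j\}\in\mathcal P$ and all $t\in[0,T]$.
2. The term of (6) belonging to a target at distance at least $R$ vanishes on $U_i(k)$. Each host has at most $C$ closer targets.

If $\gamma>0$, we may take $T=\infty$.

**Proof:** It suffices to treat finite $T$. The letter $C$ denotes constants with the dependence stated in the theorem. Taking $c\le1$, we have $\Delta\tau\le\delta\le1$.

**Part 1 – The queue of a pair.** Fix a pair in $\mathcal P$, drop its subscripts, and write $g(t)=g_{ij}(u(t))$. Define

$$I(s,t)=-\int_s^te^{-\gamma(t-\sigma)}g(\sigma)\,d\sigma,\qquad q(t)=\max_{0\le s\le t}I(s,t).$$

The queue $q$ records accumulated violation, and $q_{ij}=q_{ji}$. With $Y(t)=-\int_0^te^{\gamma\sigma}g\,d\sigma$, we have $e^{\gamma t}q(t)=Y(t)-\min_{s\le t}Y(s)$. Hence $q\ge0$, $q(0)=0$, $q$ is locally Lipschitz, and almost everywhere

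$$\dot q\ge-\gamma q-g,\quad\text{with equality where } q>0.\tag{7}$$

Let $[0,T']\subset[0,T]$ be the largest initial interval on which $d_{ij}\ge r/2$ and $q_{ij}\le1$ for every pair in $\mathcal P$. We work on this interval and show at the end that $T'=T$.

By (2) and A1, $n$ and $\alpha$ are Lipschitz in time with constant $C$, and $\alpha\ge-C$. Thus $-g\le C$. There is also an $R_0$ such that $d\ge R_0$ implies $\alpha\ge2A+1$, and hence $g\ge1$.

Suppose $d(t)\ge R_0+2V$. Then $g\ge1$ during the preceding unit of time, or since time 0 if $t<1$. On that interval $q$ decreases at rate at least 1 whenever it is positive. Since $q\le1$ and $q(0)=0$, we get $q(t)=0$. So $q$ can be positive only where $g$ is bounded, and (7) gives $|\dot q|\le C$.

**Part 2 – Each host tracks the queue.** Let $i$ be a host of the pair. A subscript $k$ denotes a value at its sampling instant $t_k$. Put

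$$\beta=e^{-\gamma\Delta_i},\qquad \tilde\Delta=\int_0^{\Delta_i}e^{-\gamma s}ds,\qquad m_k=\tilde\Delta\,\lambda_{ij}(k).$$

We claim that

$$|m_k-q(t)|\le C\Delta\tau\qquad\text{for } t\in[t_k,t_{k+1})\cap[0,T'].\tag{8}$$

Let $c_k=n_k^Tn_{k-1}$, so that $0\le1-c_k=\frac12\|n_k-n_{k-1}\|^2\le C\Delta_i^2$. By (4) and (5), for $k\ge1$,

$$\lambda_{ij}(k,y)=\big[\beta c_k\lambda_{ij}(k-1)+n_k^T(\bar u_j(k)-y)-\alpha_k\big]_+ .\tag{9}$$

Therefore $m_k=[\beta m_{k-1}+z_k]_+$, where

$$z_k=\tilde\Delta\big(n_k^T(\bar u_j(k)-u_i(k))-\alpha_k\big)-\beta(1-c_k)m_{k-1}.$$

Also $m_0\le C\Delta$, by (5). Write $S_{k',k}=\sum_{\ell=k'+1}^k\beta^{k-\ell}z_\ell$. Induction on $k$ gives

$$m_k=\max\{\beta^km_0+S_{0,k},\ S_{1,k},\ \dots,\ S_{k,k}\}.\tag{10}$$

The host applies $u_i(\ell-1)$ on $[t_{\ell-1},t_\ell)$, and $n,\alpha$ are Lipschitz. It follows that

$$I(t_{\ell-1},t_\ell)=\tilde\Delta\big(n_\ell^T(\bar u_j(\ell)-u_i(\ell-1))-\alpha_\ell\big)+\mathcal O(\Delta_i^2).$$

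Set $p_\ell=\tilde\Delta\,n_\ell^Tu_i(\ell)$, so that $|p_\ell|\le A\Delta$. Then

$$z_\ell=I(t_{\ell-1},t_\ell)-(p_\ell-\beta p_{\ell-1})-\beta(1-c_\ell)m_{\ell-1}+\mathcal O(\Delta_i^2).$$

The $p$ terms telescope, which is why the controls need not be continuous. Moreover,

$$\Delta_i\sum_{\ell=1}^k\beta^{k-\ell}\le\min\{T,\ \Delta_i+1/\gamma\}\le\tau .$$

Summing, we obtain

$$S_{k',k}=I(t_{k'},t_k)-\sum_{\ell=k'+1}^k\beta^{k-\ell+1}(1-c_\ell)m_{\ell-1}+\mathcal O(\Delta\tau).\tag{11}$$

Because $-g\le C$, moving $s$ forward to the next sampling instant lowers $I(s,t_k)$ by at most $C\Delta$. Thus $\max_{k'}I(t_{k'},t_k)$ is within $C\Delta$ of $q(t_k)$.

The sum in (11) is nonnegative, so (10) gives $m_k\le q(t_k)+C\Delta\tau\le C$ for all $k$. With this bound the sum is itself at most $C\Delta\tau$. Hence $|m_k-q(t_k)|\le C\Delta\tau$, and (8) follows from $|\dot q|\le C$.

Now consider distant targets. If $d_k\ge R_0$ and $\|y\|\le A$, then (9) gives $\tilde\Delta\lambda_{ij}(k,y)\le[m_{k-1}-\tilde\Delta]_+$ for $k\ge1$, while (5) gives $\lambda_{ij}(0,y)=0$ for $k=0$. Since $m_k\le C$ and $\tilde\Delta\ge e^{-\kappa_2}\Delta_i$, a bounded time spent beyond distance $R_0$ brings these terms to zero. As $|\dot d|\le2V$, there is an $R\ge R_0+2V$ such that, for $t\in[t_k,t_{k+1})\cap[0,T']$,

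$$d(t)\ge R\ \Longrightarrow\ q(t)=0\ \text{ and }\ \lambda_{ij}(k,\cdot)=0\text{ on }B(A).\tag{12}$$

All agents are at least $r/2$ apart, so each has at most $C$ others within distance $R$. This proves item 2 on $[0,T']$.

**Part 3 – Each host nearly maximizes a weighted sum.** For $y\in U_i(k)$, (5) implies

$$\lambda_{ij}(k,y)\le\big[\lambda_{ij}(k)-n_{ij}^T(y-u_i(k))\big]_+ .$$

Squaring gives

$$\lambda_{ij}(k,y)^2\le\lambda_{ij}(k)^2-2\lambda_{ij}(k)\,n_{ij}^T(y-u_i(k))+4A^2 .$$

By (12), at most $C$ targets contribute to $J$. Since $J(u_i(k))\le J(y)$ and $\|y-u_{0i}\|\le2A$, we obtain

$$\sum_{j\ne i}\lambda_{ij}(k)\,n_{ij}(t_k)^T(y-u_i(k))\le C .$$

This inequality is affine in $y$, so it extends to $\operatorname{conv}U_i(k)$. Multiply it by $\tilde\Delta$ and use (8), (12) and the Lipschitz bound on $n_{ij}$. For $t\in[\Delta,T']$ the result is

$$\sum_{j\ne i}q_{ij}(t)\,n_{ij}(t)^T(y-u_i(t))\le C\Delta\tau\qquad\forall y\in\operatorname{conv}U_i(t).\tag{13}$$

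**Part 4 – The queues stay small.** For $x_0\in\mathbb R^2$ and $\epsilon\in[0,1]$, let $\theta(x)=e^{-\epsilon\|x-x_0\|}$ and $\theta_{ij}=\theta\big((X_i+X_j)/2\big)$. Define

$$W=\sum_{\mathcal P}\theta_{ij}q_{ij}^2,\qquad Q=\sum_{\mathcal P}\theta_{ij}q_{ij},\qquad \Theta=\sum_{i=1}^N\theta(X_i).$$

Discs of radius $r/4$ about the agents have disjoint interiors. Comparing $\Theta$ with $\int\theta=2\pi/\epsilon^2$ gives $\Theta\le\min\{N,C\epsilon^{-2}\}$. We also have $|\dot\theta_{ij}|\le\epsilon V\theta_{ij}$. When $q_{ij}>0$, (12) gives $|\theta(X_i)-\theta_{ij}|\le C\epsilon\,\theta_{ij}$.

Take $y$ from A3. Then

$$-g_{ij}(u)\le-\eta+n_{ij}^T(y_i-u_i)+n_{ji}^T(y_j-u_j),$$

and $y_j-u_j=0$ for a non-interacting agent. Using (7) and $q_{ij}\le1$, we get

$$\tfrac12\dot W\le-\gamma W-\eta Q+\epsilon VQ+\sum_{\text{hosts }i}\ \sum_{j\ne i}\theta_{ij}q_{ij}\,n_{ij}^T(y_i-u_i).$$

Replacing $\theta_{ij}$ by $\theta(X_i)$ in the last sum costs at most $C\epsilon Q$. After this replacement (13) applies to each host. Thus, for some constant $C_1\ge1$ and almost every $t\in[\Delta,T']$,

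$$\tfrac12\dot W\le-\gamma W-(\eta-C_1\epsilon)Q+C\Delta\tau\,\Theta .\tag{14}$$

On $[0,\Delta]$ we have $q_{ij}\le C\Delta$, and therefore $W\le C\Delta^2\Theta$.

First take $\epsilon=0$. Then $\dot W\le-2\gamma W+CN\Delta\tau$, so $W\le CN\Delta\tau^2$. This gives $q_{ij}\le C\tau\sqrt{N\Delta}$.

If $\eta>0$, take instead $\epsilon=\eta/(2C_1)$. Then $\Theta\le C\nu$, where $\nu=\min\{N,\eta^{-2}\}\ge1$. Let $M$ be the supremum of $W$ over all $x_0$ and all $t\le T'$. It is finite, and we may assume it is positive.

Placing $x_0$ at the midpoint of a pair shows that $q_{ij}\le\sqrt M$ for all pairs and times. Hence $Q\ge W/\sqrt M$, and (14) gives

$$\dot W\le-\eta W/\sqrt M+C\Delta\tau\nu .$$

It follows that $M\le\max\{C\Delta^2\nu,\ C\Delta\tau\nu\sqrt M/\eta\}$, so $\sqrt M\le C\Delta\tau\nu/\eta$.

Together, the two estimates show that $q_{ij}\le\bar q:=C\delta$ on $[0,T']$.

**Part 5 – From queues to barriers.** For a pair in $\mathcal P$, let $\chi=\dot h+\kappa_1h+2dq$. By A2, $\chi(0)\ge0$. By (1), (7) and $\gamma\le\kappa_2$,

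$$\dot\chi+\kappa_2\chi=2d(g+\dot q)+2q(\dot d+\kappa_2d)\ge2q\big(\dot d+(\kappa_2-\gamma)d\big)\ge-4V\bar q .$$

So $\chi\ge-4V\bar q/\kappa_2$. Whenever $h\le0$ we have $d\le r$, and then $\dot h+\kappa_1h\ge-(2r+4V/\kappa_2)\bar q$. Since $h(0)\ge0$,

$$h\ge-(2r+4V/\kappa_2)\,\bar q/\kappa_1\ge-C\delta .$$

For $c$ small enough, these bounds give $d_{ij}>r/2$ and $q_{ij}<1$ at time $T'$. By continuity, $T'=T$. $\bigtriangledown$

**Remark 1.** A radius margin $r^2-4r_0^2>C\delta$ rules out physical contact for every host. By item 2, a bounded sensing range suffices, and the size of a host's problem does not grow with $N$. For comparison, [1] estimates a cost of order $N^4$ for the full program.

Next we give a setting where A3 is automatic. Suppose each host commands a velocity from a private compact set $S_i(k)$, so that

$$U_i(k)=l_1\big(S_i(k)-\dot X_i(t_k)\big),\qquad B(\rho)\subset\operatorname{conv}S_i(k)\subset B(V).\tag{15}$$

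The argument strengthens the proportional braking construction of [2] by adding an expansion of the whole group.

**Corollary 1.** Let the hosts run local PCCA with (15) and $\gamma>0$. Let them use zero initial estimates, zero acceleration before the first sample, and baselines bounded by $2l_1V$. Assume A2 and initial speeds at most $V$. Suppose at most one agent $p$ is non-interacting, and that $\|\dot X_p+u_p/l_1\|\le\rho_0<\rho$. Then there are $c',C'>0$, independent of $N$ and $\Delta$, such that $\Delta\le c'N^{-3}$ implies

$$h_{ij}(t)\ge-C'N^2\Delta\qquad\text{for all pairs and all } t\ge0 .$$

**Proof:** If $l_1\Delta\le1$, every velocity is a convex combination of the initial velocity and points of $B(V)$. So A1 holds with $A=2l_1V$.

Let $f_i=\frac1N\sum_{j\ne i}n_{ij}$, so that $\|f_i\|\le1$. Each map $x\mapsto(x-X_{j'})/\|x-X_{j'}\|$ is the gradient of a convex function, and hence is monotone. Therefore

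$$n_{ij}^T(f_i-f_j)=\frac1N\Big(2+\sum_{j'\ne i,j}n_{ij}^T(n_{ij'}-n_{jj'})\Big)\ge\frac2N .$$

Put $s_p=\dot X_p+u_p/l_1$. If there is no agent $p$, put $s_p=f_p=0$ and $\rho_0=0$. The commands

$$s_i=s_p+\tfrac12(\rho-\rho_0)(f_i-f_p)$$

lie in $B(\rho)$, so $y_i=l_1(s_i-\dot X_i(t_k))$ belongs to $\operatorname{conv}U_i(k)$. Substitution in (2) gives

$$g_{ij}(y)\ge\frac{l_1(\rho-\rho_0)}{N}+\frac{l_0h_{ij}}{2d_{ij}}-2l_1A\Delta .$$

Thus, for a small constant $c_1$, A3 holds with $\eta=c_1/N$ as long as $\Delta\le c_1/N$ and all $h_{ij}\ge-c_1/N$. Up to the first time some $h_{ij}$ reaches $-c_1/N$, Theorem 1 gives $h_{ij}\ge-C'N^2\Delta$. For small $c'$ this bound exceeds $-c_1/N$, so that time never comes. $\bigtriangledown$

The dependence on $\Delta$ and $\eta$ in Theorem 1 cannot be improved for this controller, even with two agents.

**Proposition 1.** There are $A,V,\eta_0,c'>0$ such that, whenever $\sqrt\Delta\le\eta\le\eta_0$, some two-agent scenario on $[0,2]$ satisfies A1–A3 and has $h_{12}(2)\le-c'\Delta/\eta$. In particular, $\eta=\sqrt\Delta$ gives a violation of order $\sqrt\Delta$.

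**Proof:** Host 1 has period $\Delta$, $t_0=0$, zero baseline, zero initial estimate, and $U_1=\{(\eta s,s):0\le s\le3\}$. The agents start at rest with $\xi_{12}=(r,0)$.

Agent 2 is non-interacting. It copies the second component of the host's acceleration, so $n_{12}\equiv(1,0)$. It chooses its first component so that $g=-\eta$ on $[0,t_*]$ and $g=0$ afterwards. Here $t_*=c_2\Delta/\eta^2$, with $c_2\le1$ to be chosen.

By (1), $h\le0$ and $h,\dot h,\ddot h$ are $\mathcal O(\eta)$. For small $\eta_0$, we therefore have $d\ge r/2$, and A1 holds with fixed $A,V$. Also $q\le\eta t_*$.

Estimate (8) does not use A3, and it gives $\lambda_{12}(k)\le C(\eta t_*/\Delta+1)$. Optimality in (6) gives

$$s\le\eta\lambda_{12}(k)\le C(c_2+\eta),$$

which is at most 1 for small $c_2$ and $\eta_0$. The alternative $s=3$ would thus raise $g$ by at least $2\eta$, so A3 holds.

Finally, the impulse response $G$ of the left side of (1) has a positive minimum on $[1,2]$. Hence

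$$h(2)=-2\eta\int_0^{t_*}G(2-\sigma)\,d(\sigma)\,d\sigma\le-c'\Delta/\eta .$$

$\bigtriangledown$

## IV. Counterexamples for the Complete Constraint Set

We now restore the constraints between targets. In both examples (3) is strictly convex, so a solution is verified by checking the Karush–Kuhn–Tucker (KKT) conditions.

**Example 1 (Two Hosts and One Non-Interacting Agent).** Take $r=4$, $l_0=6$, $l_1=5$, as in [1]. Use a common clock with $t_0=0$, *any* period $\Delta$, and any $\gamma$.

Let $n_2=(0.28,0.96)$ and $n_3=(1,0)$. The agents start at rest at $X_1=0$, $X_2=4n_2$, $X_3=4n_3$. Their baselines are

$$u_{01}=0,\qquad u_{02}=-n_2/8,\qquad u_{03}=-n_3 .$$

Agent 3 applies its baseline. Agents 1 and 2 run (3) with all three constraints and with correct initial estimates $\hat w_{ij}(0)=u_{0j}$. Agent 1 can accelerate in only one direction, while agent 2 can accelerate in any:

$$U_1=\{s(-1,10):0\le s\le10\},\qquad U_2=B(100).$$

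We show that neither host departs from its baseline on $[0,1]$, although A3 holds with $\eta=1$. At $t=1$ this leaves $h_{13}=-15/4$ and $h_{12}=-127/256$.

Along the baseline motion, $d_{1j}=4-\nu_jt^2/2$, with $\nu_2=1/8$ and $\nu_3=1$. From (2),

$$G_j:=-g_{1j}=\nu_j\Big[1+5t+t^2\Big(\frac32+\frac{6-\nu_j}{d_{1j}}\Big)\Big].$$

On $[0,1]$ this gives

$$1+5t+2.75t^2\le G_3\le8G_2\le1+5t+3t^2,$$

and so

$$G_3/8\le G_2\le0.14\,G_3,\qquad G_3\le9.\tag{16}$$

Also $h_{23}=7.04-3.24t^2+\mu t^4$ with $\mu>0$, which yields

$$2d_{23}g_{23}\ge35.76-32.4t-19.44t^2 .$$

Since $\xi_{32}^Tn_3=d_{13}-0.28d_{12}\ge2.38$, we obtain

$$2d_{23}g_{23}+G_3\,\xi_{32}^Tn_3\ge38.14-20.5t-12.9t^2>0.\tag{17}$$

Define $\Lambda_j(k)=e^{-\gamma\Delta}\Lambda_j(k-1)+G_j(t_k)$, with $\Lambda_j(-1)=0$. We verify the following solutions by induction on $k$.

*Host 2:* $u^*_{22}=u_{02}$ and $u^*_{23}=-u^*_{21}=\frac12\Lambda_3n_3$. By (4), the predicted accelerations of agents 1 and 3 are $-\frac12G_3n_3$ and $u_{03}+\frac12G_3n_3$. Constraint 13 is tight. Constraint 12 equals $-G_2+0.14G_3$, which is nonnegative by (16). Constraint 23 holds by (17). The correction vector is a nonnegative multiple of the gradient of $g_{13}$, so the KKT conditions hold.

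*Host 1:* $u^*_{11}=0$ and $u^*_{1j}=\Lambda_jn_j$. The predicted accelerations are $u_{0j}+G_jn_j$, so constraints 12 and 13 are tight. Constraint 23 holds by (17), because $\xi_{32}^Tn_3>0$ and $\xi_{23}^Tn_2>0$. The remaining KKT condition, for $u_{11}=0\in U_1$, is

$$(-1,10)\cdot(\Lambda_2n_2+\Lambda_3n_3)=9.32\Lambda_2-\Lambda_3\ge0,$$

and it follows from (16).

To check A3, take $y_1=(-10,100)$ and $y_2=u_{02}+100n_2$. Then

$$g_{13}(y)=10-G_3\ge1,\qquad g_{12}(y)=6.8-G_2\ge1 .$$

Since $4\le d_{23}\le4.8$, we have $g_{23}(u)\ge-2.1$ and $n_{23}^Tn_2\ge1/2$. So $g_{23}(y)\ge1$ as well.

The failure has a simple reading. Agent 2 expects agent 1 to retreat from agent 3, which would also move it away from agent 2. Agent 1 cannot make that move, and its only escape leads toward agent 2. Each host waits for the other.

**Proposition 2.** Let $r=4$, $l_0=6$, $l_1=5$, and fix a set $\mathcal E_i$ for each agent. Suppose some $\mathcal E_i$ differs from the set of pairs containing $i$. Then there is a scenario on $[0,1]$ that, for every $\Delta$, satisfies A1–A3 with $\eta=1$ and ends with $h_{ij}=-127/256$ for a pair in $\mathcal P$.

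**Proof:** Let $i$ be the only host, in the role of agent 2 of Example 1.

If $\mathcal E_i$ contains a pair of other agents, let those two follow the motions of agents 1 and 3. Park all remaining agents far from the action and from each other. The solution found for host 2 remains optimal, because it is feasible and only constraint 13 has a nonzero multiplier.

Otherwise $\mathcal E_i$ omits some pair $\{i,j\}$. Put $j$ in the role of agent 1 and park everyone else far away. The baseline then satisfies every retained constraint.

In both cases the host applies its baseline, and $y_i=u_{02}+100n_2$ verifies A3. $\bigtriangledown$

**Example 2 (An Unconstrained Host and Two Bystanders).** Input limits are not needed for the failure, and the targets need not touch. Host 1 runs the controller of [1] unchanged, with zero initial estimates and with $1/\Delta$ any positive integer. Let $2r_0<r<4r_0$.

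All agents lie on a line, with the host at $-2r$. Target 2 is parked at $0$. Target 3 starts at $D\in(2r_0,r)$, inside the radius margin of target 2 but not in contact with it. There are three phases.

1. Everyone rests for an integer time $T_0$.
2. Target 3 moves to $4r$ and parks.
3. The host's baseline carries it to $-r/2$, into the parked target 2.

Each move consists of constant acceleration for an integer time $T_1$, followed by equal braking. We show that, for suitable $T_0,T_1$ independent of $\Delta$, the host never modifies its baseline.

Let $\tilde g$ denote the constraints evaluated at the host's baseline and the observed target accelerations. Consider

$$u^*_{11}=u_{01},\qquad u^*_{13}=-u^*_{12}=\Lambda(k),\qquad \Lambda(k)=\Lambda(k-1)-\tfrac12\tilde g_{23}(k),$$

with $\Lambda(-1)=0$. By (4), constraint 23 is tight. The KKT conditions therefore hold provided that

$$\tilde g_{12}+\tfrac12\tilde g_{23}\ge0,\qquad \tilde g_{13}-\tfrac12\tilde g_{23}\ge0,\qquad \Lambda(k)\ge0 .\tag{18}$$

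As $T_1\to\infty$, each $\tilde g_{ij}$ is uniformly close to $\alpha^0(d_{ij})$, where $\alpha^0(d)=\frac{l_0}2(d-r^2/d)$. This function is increasing, and

$$\alpha^0(r/2)=-\tfrac34l_0r,\qquad \alpha^0(2r)=\tfrac34l_0r,\qquad \alpha^0(4r)=\tfrac{15}8l_0r .$$

In the limit, the first expression in (18) is at least $\frac38l_0r$ in phases 1 and 2, and at least $\frac3{16}l_0r$ in phase 3. The second is at least $\frac12\alpha^0(d_{13})\ge\frac38l_0r$. Fix $T_1$ large enough that both inequalities hold.

Phase 1 increases $\Lambda$ by at least $|\alpha^0(D)|T_0/(2\Delta)$. The later phases decrease it by at most $K/\Delta$, where $K$ is independent of $T_0$ and $\Delta$. So the third inequality holds for large $T_0$, and the host collides with target 2.

While its targets stand close together, the host builds up a belief that they are pushing against each other. After target 3 leaves, the host keeps predicting that target 2 will follow it.

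## V. Conclusions

We examined the constraints between targets in the PCCA controller. With non-interacting agents or private input limits, they can cause violations that faster sampling does not reduce. Without them, the disturbance estimates track one common queue per pair. Under A1–A3, this lets the hosts achieve centralized feasibility up to a barrier error of sharp order $\min\{\Delta/\eta,\sqrt\Delta\}$.

The results concern safety only. We have not shown that local PCCA retains the liveness observed for PCCA in [2]. Outside Corollary 1, centralized feasibility along the trajectory is an assumption. The counterexamples involve non-interacting agents, so they say nothing against PCCA when every agent runs it without input limits.
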